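\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}

\title{Riemannian Gradient Descent for Top-$k$ \\ Principal Component Analysis from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Riemannian gradient descent on the Grassmann manifold for computing the dominant $k$-dimensional eigenspace of a real symmetric $d\times d$ matrix with gap $\delta=\lambda_k-\lambda_{k+1}>0$. The step-size is any fixed $\eta\le 1/(\lambda_1-\lambda_d)$, and steps use the exponential map or the polar retraction. We prove that, from a uniformly random subspace and with probability at least $1-p$, the method reaches accuracy $\epsilon$ within $\kappa^{1+o(1)}(k+\log(d/p))+\bigO(\kappa\log(1/\epsilon))$ iterations, where $\kappa=1/(\eta\delta)$. No noise is injected and no other gap is assumed. We also prove a gap-free version, and show that the guarantee survives gradient quantization in a distributed implementation.
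\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) is the model problem of optimization on manifolds \cite{eas}. Its cost has no spurious local minima, and gradient descent with a constant step-size is expected to solve it from a random start about as fast as subspace iteration. To our knowledge, this has not been proved when more than one component is sought.

Alimisis, Davies, Vandereycken and Alistarh \cite{adva} analyze the case $k=1$ through a convexity-like property on a ball around the leading eigenvector. It makes the iteration contractive, which lets them quantize it. The property degenerates at the equator, which is where a random vector lies. Their step-size must therefore shrink with the dimension, and their iteration count grows linearly in $d$. They close by asking about less conservative steps, about retractions, and about the top $k$ eigenvectors. The extension to subspaces in \cite{av} again has a step-size and a rate governed by the cosine of the initial distance.

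For $k=1$ one can bypass convexity by tracking the coordinate of the iterate along the leading eigenvector. For $k\ge2$ this fails: as we show in Section~\ref{sec:setting}, one gradient step can make the overlap with the dominant eigenspace singular. Meanwhile, a generic instance has $\binom dk-2$ saddle points. On general smooth functions, a chain of saddles can delay randomly initialized gradient descent for an exponentially long time \cite{du}.

\paragraph{Contribution.}
We show that such delays do not occur in PCA. For every real symmetric matrix, every $k$, and every fixed step-size up to the inverse smoothness constant, gradient descent from a uniformly random subspace reaches constant accuracy in $\kappa^{1+o(1)}(k+\log(d/p))$ iterations with probability at least $1-p$ (Theorem~\ref{thm:main}). This is the bound for subspace iteration, up to the factor $\kappa^{o(1)}$ and the additive $k$. A second bound, $\bigO(\kappa\log(d/p))$ plus a term depending only on $k$ and $\kappa$, has the optimal leading order in $d$. Both hold for the exponential map and for the polar (equivalently, QR) retraction.

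At the technical level, we study the Jacobian of the map from the starting point to the $t$-th iterate. In Step 1 we prove a convexity-like property that holds on the whole manifold: directions of negative curvature remain such when they are pulled back through a gradient step. Hence the Jacobian is exponentially large at every start which is slow to converge. In Step 2 we show that the Jacobian is much smaller than this on average, by a dimension-free bound on the length of the image of a curve. So slow starts are rare. In Step 3 we add quantization, without requiring a contractive iteration.

\section{Setting and Related Work}\label{sec:setting}

\paragraph{Setting.}
Let $A\in\mathbb R^{d\times d}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $1\le k<d$. We identify the Grassmann manifold $\Gr$ with the orthogonal projectors of rank $k$ and solve
\[
\min_{P\in\Gr} f(P),\qquad f(P)=-\tfrac12\tr(AP).
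\]
Let $P_*=Y_*Y_*^T$ be a minimizer and $f^*=f(P_*)$. The gap is $\delta=\lambda_k-\lambda_{k+1}\ge0$ and the smoothness constant is $\gamma=\lambda_1-\lambda_d$. If $Y,Y_\perp$ are orthonormal bases of the range and kernel of $P$, we write
\begin{equation}\label{eq:blocks}
(Y\ \ Y_\perp)^TA\,(Y\ \ Y_\perp)=\begin{pmatrix}\Lambda&R^T\\R&\Lambda_\perp\end{pmatrix}.
\end{equation}
Tangent vectors at $P$ are matrices $Z\in\mathbb R^{(d-k)\times k}$. The Riemannian gradient is $-R$ and the Riemannian Hessian is $-\Hs_P$, where $\Hs_PZ=\Lambda_\perp Z-Z\Lambda$. Appendix~\ref{app:geo} recalls the geometry we use.

Gradient descent with step-size $0<\eta\le1/\gamma$ is
\begin{equation}\label{eq:gd}
P_{t+1}=F(P_t),\qquad F(P)=\text{the projector onto }\operatorname{span}\big(Y+Y_\perp\psi(\eta R)\big).
\end{equation}
Here $\psi$ acts on singular values. The exponential map corresponds to $\psi(\sigma)=\tan\sigma$, and the polar and QR retractions to $\psi(\sigma)=\sigma$. All results hold for both choices.

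For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\op$ the spectral norm. For linear maps between tangent spaces, $\|\cdot\|$ is the induced norm. The letters $c,C$ denote positive absolute constants.

\paragraph{Related Work.}
The closest works are \cite{adva,av}, discussed above. The same approach gives a local analysis of preconditioned iterations \cite{aksv}. For $k=1$, rates with logarithmic dependence on the initialization are known \cite{dzc,xl}; see also \cite{pf}. For $k\ge2$, Xu and Gao \cite{xg} obtain rates for sufficiently small steps from a potential built on principal angles. Convergence to critical points and local linear rates are studied in \cite{lsw,asv}.

Subspace iteration \cite{mm}, Oja's method \cite{al} and the continuous gradient flow \cite{hm} have global guarantees. All three apply a linear map to the starting subspace, which \eqref{eq:gd} does not.

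For general costs, gradient descent with small steps avoids strict saddles almost surely \cite{lee}, but possibly very slowly \cite{du}. Injecting noise gives polynomial bounds, also on manifolds \cite{cb,sff}. Noise-free guarantees are known for some statistical models, such as phase retrieval \cite{ccfm}, where the randomness of the data is used. Our matrix is arbitrary.

Two classical ideas enter our proof. Step 1 is a discrete, nonlinear relative of the logarithmic convexity method for evolution equations \cite{an}. Step 2 adapts Yomdin's method \cite{yomdin} of bounding volume growth by repeated polynomial approximation and subdivision. We prove the versions we need, since their constants must not depend on the dimension.

\paragraph{The obstacle for $k\ge2$.}
The analogue of the equator is the set $\det(Y_*^TY)=0$. Take $d=4$, $k=2$, a diagonal $A$ with distinct entries in decreasing order, and let $Y$ have columns $(1,1,1,1)^T/2$ and $(0,0,1,-1)^T/\sqrt2$. This subspace is on the equator. Yet the retraction step $Y^+=Y+\eta(I-YY^T)AY$ has
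\[
\det(Y_*^TY^+)=-\eta^2(\lambda_1-\lambda_2)(\lambda_3-\lambda_4)/(8\sqrt2)\ne0 .
\]
The ratio $\det(Y_*^TY^+)/\det(Y_*^TY)$ is therefore negative at some nearby subspaces. It equals $1$ at the optimum and is continuous on the complement of the equator, which is connected. So for every $\eta>0$, some subspace with all principal angles below $\pi/2$ is sent onto the equator in one step. No potential that is finite off the equator and infinite on it can be globally monotone.

\section{Step 1: Slow Trajectories Are Unstable}\label{sec:step1}

Replacing $A$ by $\eta(A-\lambda_dI)$ and $\eta$ by $1$ leaves $F$ unchanged. Except in Sections~\ref{sec:conv} and~\ref{sec:step3}, we therefore assume from now on that
\begin{equation}\label{eq:norm}
\eta=1,\qquad 0\preceq A\preceq I .
\end{equation}
We measure suboptimality, gradient size and negative curvature by
\[
\Delta(P)=2(f(P)-f^*)\le k,\qquad r(P)=\|R\|,\qquad h(P)=\max\{0,\lambda_{\max}(\Hs_P)\}\le1,
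\]
and write $\Delta_t,r_t,h_t$ for their values at $P_t$. The proofs for this section are in Appendix~\ref{app:step1}.

\subsection{Convexity-like Properties}

We start with sufficient decrease, quadratic growth, and a form of weak convexity with defect $h$.

\begin{proposition}\label{prop:basic}
Let $P\in\Gr$ and $s=(k-\tr(PP_*))^{1/2}$. Then
\[
\Delta(F(P))\le\Delta(P)-\tfrac12r(P)^2,\qquad \delta s^2\le\Delta(P)\le h(P)s^2+2r(P)s .
\]
\end{proposition}

The next property is the key one. In the example of \cite{du}, the direction needed to leave a saddle has been contracted at the earlier saddles. In PCA, such a direction was already one of negative curvature at all earlier times.

\begin{proposition}\label{prop:cone}
Let $P\in\Gr$ and $\mu\ge0$. Let $X$ be a tangent vector at $F(P)$ with $\langle X,\Hs_{F(P)}X\rangle\ge\mu\|X\|^2$. Then its pullback $V=DF(P)^*X$ satisfies
\[
\langle V,\Hs_PV\rangle\ge\mu\|V\|^2,\qquad \|V\|\ge(1+\mu)\,e^{-6r(P)^2}\|X\| .
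\]
\end{proposition}

\subsection{Consequences for Trajectories}

\begin{corollary}\label{cor:growth}
The sequence $h_t$ is non-increasing. If $h_t>0$, then
\[
\|DF^t(P_0)\|\ge e^{-12k}(1+h_t)^t .
\]
\end{corollary}

\begin{corollary}\label{cor:local}
Suppose that $h_t\le\tau$ with $\tau>0$. Then $\Delta_{t+i}\le2k\tau$ for all $i\ge16/\tau$. If also $\tau\le\delta/4$, then $\Delta_{t+i}\le(1-\delta/16)^i\Delta_t$ for all $i\ge0$.
\end{corollary}

\section{Step 2: Unstable Trajectories Are Rare}

\subsection{The Average Size of the Jacobian}

Let $\Gr_{\mathbb C}=\{Q\in\mathbb C^{d\times d}:Q^2=Q=Q^T,\ \tr Q=k\}$, with the Frobenius distance. We first give a worst-case bound on the sensitivity of the iteration, valid for complex perturbations. The proofs for this section are in Appendix~\ref{app:step2}.

\begin{lemma}\label{lem:stab}
There is an absolute constant $K\ge2$ with the following property. Let $P_0\in\Gr$ and $\Theta\ge\sum_{i<t}(h_i+r_i)$. Then $F^t$ extends to a holomorphic, $K^{1+\Theta}$-Lipschitz map from $\{Q\in\Gr_{\mathbb C}:\|Q-P_0\|<K^{-1-\Theta}\}$ to $\Gr_{\mathbb C}$.
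\end{lemma}

For the analysis only, we divide time into \emph{phases}. Fix an integer $L\ge32$ and positive integers $N_0,N_1,\dots$. Phase $j$ starts at time $T_j$, with $T_0=0$, and consists of $N_j$ \emph{blocks} of $L2^j$ iterations each. Let $\mathcal G_j$ be the set of starting points $P_0$ such that
\[
h_{T_i}\le2^{-i}\quad\text{and}\quad\Delta_{T_i}\le2k\,2^{-i}\qquad\text{for all }i\le j .
\]
Note that $\mathcal G_0=\Gr$. Lemma~\ref{lem:stab} allows each block to multiply the Jacobian by a factor exponential in $L$. On average, all but boundedly many blocks per phase contribute only a polynomial factor.

\begin{proposition}\label{prop:avg}
There is an absolute constant $C_1\ge2$ such that, if $P_0$ is uniform on $\Gr$ and $t\le T_{j+1}$ is a block boundary, then
\[
\mathbb E\big[\mathbf 1_{\mathcal G_j}(P_0)\,\|DF^t(P_0)\|\big]\le d\,\exp\Big(C_1\log L\sum_{i\le j}N_i+C_1^L\,k\,(j+1)\Big).
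\]
\end{proposition}

\subsection{Convergence}\label{sec:conv}

Comparing Corollary~\ref{cor:growth} with Proposition~\ref{prop:avg} gives the main result, which we state without the normalization \eqref{eq:norm}. For $x\ge4$ and $p\in(0,1)$, put
\begin{align*}
\omega(x)&=\exp\big(C\sqrt{\log x\,\log\log x}\big)=x^{o(1)},\\
T(x)&=x\cdot\min\Big\{\omega(x)\Big(k+\log\frac dp\Big),\ \ C\log\frac dp+C_x\,k\Big\}.
\end{align*}
Here $C$ is a sufficiently large absolute constant and $C_x$ depends only on $x$.

\begin{theorem}\label{thm:main}
Run \eqref{eq:gd} with a fixed step-size $0<\eta\le1/\gamma$ from a uniformly random $P_0\in\Gr$.
\begin{enumerate}
\item[(a)] Let $0<\tau\le1/(4\eta)$. With probability at least $1-p$, every $t\ge T(1/(\eta\tau))$ satisfies
\[
f(P_t)-f^*\le k\tau\qquad\text{and}\qquad\operatorname{Hess}f(P_t)\succeq-\tau I .
\]
\item[(b)] Let $\delta>0$ and $\kappa=1/(\eta\delta)$. With probability at least $1-p$, for every $\epsilon\in(0,1)$,
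\[
\dist(P_t,P_*)\le\epsilon\qquad\text{for all }t\ge T(4\kappa)+16\kappa\log(2k/\epsilon^2).
\]
\end{enumerate}
\end{theorem}

Thus, when $\delta>0$, the number of iterations is at most
\begin{tcolorbox}
\[
\kappa^{1+o(1)}\Big(k+\log\frac dp\Big)+\bigO\Big(\kappa\log\frac1\epsilon\Big).
\]
\end{tcolorbox}

A term of order $\kappa\log(d/k)$ is unavoidable. For $A=\delta P_*$ we have $Y_*^TY_\perp R=\delta\,Y_*^TY(I-Y^TP_*Y)$, so one step multiplies $\|Y_*^TY\|$ by at most $1+2/\kappa$. Hence $\mathbb E\tr(P_*P_t)\le e^{4t/\kappa}k^2/d$. Reaching distance $1/2$ with probability $1/2$ then requires $t\ge\frac\kappa4\log\frac{3d}{8k}$.

\section{Step 3: Computing the Eigenspace in Several Nodes}\label{sec:step3}

As in \cite{adva}, let $A=\sum_{i=1}^nA_i$, where node $i$ holds $A_i\succeq0$. Local arithmetic is exact and only communicated bits are counted. The nodes draw a common uniform $P_0$ from shared randomness and keep a common basis $Y$ of the current subspace. One round is as follows.

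\begin{enumerate}
\item Node $i$ computes $\eta(I-YY^T)A_iY$. It rounds each entry up or down, by any rule, to a multiple of $2^{-b}$ and sends the result to the master.
\item The master sends the sum $G$ of these matrices to all nodes.
\item Each node moves to $\operatorname{span}\big(Y+\psi((I-YY^T)G)\big)$.
\end{enumerate}

\begin{theorem}\label{thm:quant}
Let $\delta>0$, $0<\eta\le1/\lambda_1$, $\kappa=1/(\eta\delta)$ and $\epsilon,p\in(0,1)$. There are parameters
\[
b=\bigO\Big(\omega(4\kappa)\Big(k+\log\frac dp\Big)+\log\frac n\epsilon\Big),\qquad t=\bigO(\kappa b),
\]
depending only on $n,d,k,\kappa,p,\epsilon$, such that with probability at least $1-p$ the subspace after $t$ rounds is within distance $2\epsilon$ of $P_*$.
\end{theorem}

The proof is in Appendix~\ref{app:step3}. The total number of bits is at most
\begin{tcolorbox}
\[
n\,d\,k\,\kappa^{1+o(1)}\Big(k+\log\frac{nd}{p\epsilon}\Big)^2 .
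\]
\end{tcolorbox}
For $k=1$, the bound of \cite{adva} from a random start is proportional to $d^2/p^2$. Ours is nearly linear in $d$ and polylogarithmic in $1/p$, with no assumption on how the data are split. We do not claim that it is optimal among all protocols, since Krylov methods need fewer rounds when the gap is small.

\section{Discussion and Future Work}

We showed that fixed-step Riemannian gradient descent finds the top-$k$ eigenspace from a uniformly random start, in a number of iterations that is logarithmic in $d$, at most linear in $k$, and nearly linear in the inverse gap. Three questions remain.

First, we do not know whether the factor $\omega$ and the additive $k$ are necessary. Both arise in the counting argument of Proposition~\ref{prop:avg}, and subspace iteration has neither. Our absolute constants are also large.

Second, the proof needs a fixed step-size and the standard metric. It does not cover line search, momentum or preconditioning.

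Third, Step 2 uses the cost only through the statements of Step 1, the bound on the length of a step, and Lemma~\ref{lem:stab}. It would be interesting to know which other low-rank problems have an analogue of Proposition~\ref{prop:cone}.

\appendix

\section{Geometry of the Grassmann Manifold}\label{app:geo}

We refer to \cite{eas} for background. Throughout the appendices we assume \eqref{eq:norm}, and block matrices are written in the basis $(Y\ Y_\perp)$.

\paragraph{Tangent Space:}
A tangent vector $Z$ at $P$ has the basis-free form $X=Y_\perp ZY^T$, of the same norm. It corresponds to the variation $X+X^T$ of $P$, and
\begin{equation}\label{eq:hess}
\langle Z,\Hs_PZ\rangle=\langle X,AX-XA\rangle .
\end{equation}
The spectrum of $\Hs_P$ lies in $[-1,h(P)]$. Let $\hat Y,\hat Y_\perp$ be arbitrary bases of the range and kernel of $P$. Every tangent vector can be written as $\hat Y_\perp W\hat Y^T$. A variation $\dot Y$ of $\hat Y$ induces the tangent vector $X'=(I-P)\dot Y(\hat Y^T\hat Y)^{-1}\hat Y^T$, and
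\begin{equation}\label{eq:pair}
\langle\hat Y_\perp W\hat Y^T,X'\rangle=\langle\hat Y_\perp W,\dot Y\rangle .
\end{equation}

\paragraph{Distances:}
If $\theta_i$ are the principal angles between $P$ and $P'$, then $\dist(P,P')^2=\sum\theta_i^2$ and $\frac12\|P-P'\|^2=k-\tr(PP')=\sum\sin^2\theta_i$.

\paragraph{One Step:}
Let $R=\sum\sigma_iu_iv_i^T$ be a singular value decomposition with $\sigma_i>0$. Since $R$ is a block of $A-\frac12I$, we have $\sigma_i\le\frac12$. In this range,
\begin{equation}\label{eq:psi}
0.9\,\psi(\sigma)\le\sigma\le\psi(\sigma)\le\tan\sigma\le0.55,\qquad \tan^2\sigma\le0.6\,\sigma .
\end{equation}
The step rotates $Yv_i$ towards $Y_\perp u_i$ by the angle $\phi_i=\arctan\psi(\sigma_i)\le\sigma_i$. In particular,
\begin{equation}\label{eq:move}
\|F(P)-P\|\le2r(P).
\end{equation}

\paragraph{Complex Charts:}
For small complex $Z$, put $\hat Y=\binom IZ$ and $\pi_P(Z)=\hat Y(\hat Y^T\hat Y)^{-1}\hat Y^T$. This is a holomorphic chart of $\Gr_{\mathbb C}$ at $P$, with inverse $Q\mapsto Q_{21}Q_{11}^{-1}$. Both maps are $C$-Lipschitz on balls of radius $c$. Write $\psi(\sigma)=\sigma q(\sigma^2)$, where the power series $q$ has $q(0)=1$, nonnegative coefficients, and radius of convergence greater than $2$. Then $F$ sends $\pi_P(Z)$ to the projector onto the span of
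\begin{equation}\label{eq:ext}
\hat Y^+=\hat Y+\hat R\,q\big((\hat Y^T\hat Y)^{-1}\hat R^T\hat R\big),\qquad \hat R=(I-\pi_P(Z))A\hat Y .
\end{equation}
We use this formula to define $F$ for complex $Z$.

\section{Properties of the Cost and of One Gradient Step}\label{app:step1}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
One step increases $\tr(AP)$ by
\[
\sum_i\Big(\sigma_i\sin2\phi_i+\sin^2\phi_i\,(u_i^T\Lambda_\perp u_i-v_i^T\Lambda v_i)\Big)\ge\sum_i\sin^2\phi_i\Big(\frac{2\sigma_i}{\psi(\sigma_i)}-1\Big).
\]
By \eqref{eq:psi}, the last bracket is at least $0.8$ and $\sin^2\phi_i\ge\sigma_i^2/(1+\sigma_i^2)\ge0.8\sigma_i^2$. This proves the first claim.

In an eigenbasis of $A$ adapted to $P_*$, we have $\Delta=\sum_{i\le k}\lambda_i(1-P_{ii})-\sum_{i>k}\lambda_iP_{ii}\ge\delta s^2$. Next, let $Q_{11},Q_{21},Q_{22}$ be the blocks of $P_*$ in the basis $(Y\ Y_\perp)$. Then
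\[
\Delta=\tr(\Lambda_\perp Q_{22})-\tr(\Lambda(I-Q_{11}))+2\langle R,Q_{21}\rangle .
\]
Both $Q_{22}$ and $I-Q_{11}$ are positive semidefinite with trace $s^2$, and $\|Q_{21}\|^2=\tr(Q_{22}-Q_{22}^2)\le s^2$. Since $\lambda_{\max}(\Lambda_\perp)-\lambda_{\min}(\Lambda)\le h$, the upper bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Write $\Hs=\Hs_P$, $S=\psi(R)$ and $\sigma=\|R\|_\op$. The range and kernel of $F(P)$ have bases $Y_1=\binom IS$ and $Y_2=\binom{-S^T}I$. So for some $W$,
\[
X=Y_2WY_1^T=\begin{pmatrix}-S^TW&-S^TWS^T\\W&WS^T\end{pmatrix}.
\]
Put $u=\|S^TW\|$, $v=\|WS^T\|$, $w=\|S^TWS^T\|$ and $\Gamma^2=u^2+v^2+w^2=\|X\|^2-\|W\|^2$.

\emph{The gain.} Split $A=A_0+A_1$ into the diagonal and off-diagonal parts of \eqref{eq:blocks}. Commutation with $A_0$ acts on each block separately and has norm at most $1$. Hence
\[
\langle X,A_0X-XA_0\rangle\le\langle W,\Hs W\rangle+\Gamma^2 .
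\]
By \eqref{eq:psi}, $Y_2^TA_1Y_2=-SR^T-RS^T\preceq-1.8\,SS^T$ and $Y_1^TA_1Y_1\succeq1.8\,S^TS$. Therefore
\[
\langle X,A_1X-XA_1\rangle\le-1.8(u^2+w^2)-1.8(v^2+w^2)\le-1.8\,\Gamma^2 .
\]
Adding these bounds and using \eqref{eq:hess} and the hypothesis on $X$, we get
\begin{equation}\label{eq:gain}
\langle W,(\Hs-\mu)W\rangle\ge0.8\,\Gamma^2 .
\end{equation}

\emph{The pullback.} To first order in $Z$, the residual in \eqref{eq:ext} is $\hat R=\binom{-Z^TR}{R+\Hs Z}$, and $\hat Y^T\hat Y=I$. The variation of $\hat Y^+$ is thus
\[
\dot Y=\begin{pmatrix}-Z^TS\\Z+D\psi(R)[\Hs Z]\end{pmatrix}.
\]
By \eqref{eq:pair}, $\langle V,Z\rangle=\langle Y_2W,\dot Y\rangle$ for all $Z$. This gives
\[
V=(I+\Hs)W+B,\qquad B=\Hs\big(D\psi(R)^*W-W\big)+SW^TS .
\]

\emph{The error term.} For $j\ge1$, the adjoint derivative of $R\mapsto R(R^TR)^j$ sends $W$ to the sum of the $2j+1$ terms
\[
(RR^T)^aW(R^TR)^{j-a}\ \ (0\le a\le j),\qquad (RR^T)^aRW^TR(R^TR)^{j-1-a}\ \ (0\le a<j).
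\]
We have $\|R^TW\|\le u$ and $\|WR^T\|\le v$. So one of these terms has norm at most $\sigma^{2j-1}u$, one at most $\sigma^{2j-1}v$, and all others at most $\sigma^{2j-1}\min(u,v)$. Summing the power series of $\psi$ and using $\psi'(\sigma)-1\le\tan^2\sigma\le0.6\sigma$ gives $\|D\psi(R)^*W-W\|\le0.6(u+v)/2$. Also $\|SW^TS\|=w\le0.55(u+v)/2$. This proves the first of the bounds
\begin{equation}\label{eq:B}
\|B\|^2\le\tfrac12(1.15)^2\,\Gamma^2\le0.8\,\Gamma^2,\qquad \|B\|\le2\tan^2\sigma\,\|W\| .
\end{equation}
The second follows by bounding each term by $\sigma^{2j}\|W\|$ instead, and $w$ by $\tan^2\sigma\,\|W\|$.

\emph{Conclusion.} Let $G=I+\Hs\succeq0$ and $g=1+\mu$. Since $V=GW+B$, expanding in an eigenbasis of $G$ verifies the identity
\begin{align*}
\langle V,(G-g)V\rangle={}&g^2\Big(\langle W,(G-g)W\rangle-\langle B,(G+g)^{-1}B\rangle\Big)\\
&+\big\|(G+g)^{1/2}(G-g)W+(G+g)^{-1/2}GB\big\|^2 .
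\end{align*}
As $G+g\succeq I$, the right-hand side is nonnegative by \eqref{eq:gain} and \eqref{eq:B}. This is the first claim.

For the second, \eqref{eq:gain} and \eqref{eq:B} give $\langle V,W\rangle\ge g(1-2\tan^2\sigma)\|W\|^2$, while $\|X\|\le(1+\tan^2\sigma)\|W\|$. Hence
\[
\|V\|\ge g(1-3\sin^2\sigma)\|X\|\ge g\,e^{-6\sigma^2}\|X\| ,
\]
where we used $1-y\ge e^{-2y}$ on $[0,3/4]$. Finally, $\sigma\le r(P)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Suppose $h_t>0$. Start from a unit top eigenvector of $\Hs_{P_t}$ and apply Proposition~\ref{prop:cone} repeatedly with $\mu=h_t$. Every pullback is nonzero and has Rayleigh quotient at least $h_t$, so $h_i\ge h_t$ for $i\le t$. The last pullback has norm at least $(1+h_t)^t\exp(-6\sum_{i<t}r_i^2)$. Proposition~\ref{prop:basic} gives $\sum_ir_i^2\le2\Delta_0\le2k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
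From time $t$ on, we have $h\le\tau$, so Proposition~\ref{prop:basic} gives $\Delta\le k\tau+2\sqrt k\,r$. While $\Delta>2k\tau$, this forces $r\ge\Delta/(4\sqrt k)$. Each step then decreases $\Delta$ by at least $\Delta^2/(32k)$, and so increases $1/\Delta$ by at least $1/(32k)$. This proves the first claim.

If $\tau\le\delta/4$, Proposition~\ref{prop:basic} gives $\Delta\le\Delta/4+2r\sqrt{\Delta/\delta}$. Hence $r^2\ge\delta\Delta/8$, and the second claim follows from sufficient decrease.
\end{proof}

\section{Convergence from a Random Subspace}\label{app:step2}

\subsection{Complex Perturbations}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Fix $P\in\Gr$, and let $Y_1,Y_2,S$ be as in the proof of Proposition~\ref{prop:cone}. At $F(P)$ we use the orthonormal bases $\bar Y_1=Y_1(I+S^TS)^{-1/2}$ and $\bar Y_2=Y_2(I+SS^T)^{-1/2}$. In the charts at $P$ and $F(P)$, the map $F$ reads
\[
\Phi(R,Z)=(\bar Y_2^T\hat Y^+)(\bar Y_1^T\hat Y^+)^{-1},
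\]
where we regard $\Lambda,\Lambda_\perp$ as fixed and the real block $R$ as a parameter. We claim that
\begin{equation}\label{eq:onestep}
\|\Phi(R,Z)\|\le\big(1+2h(P)+Cr(P)\big)\|Z\|\qquad\text{for complex $Z$ with }\|Z\|\le c .
\end{equation}

For $\|R\|_\op\le\frac12$ and $\|Z\|\le c$, the map $\Phi$ is built from a fixed number of operations on matrices of bounded spectral norm. These are sums, products, transposes, inversions with bounded inverse, and power series evaluated uniformly inside their discs of convergence. Since $\|MM'\|\le\|M\|_\op\|M'\|$ and $\|M\|_\op\le\|M\|$, its first and second derivatives in the Frobenius norm are bounded by absolute constants. Moreover $\Phi(R,0)=0$ for all $R$. Integrating the mixed derivative gives
\[
\|\Phi(R,Z)-\Phi(0,Z)\|\le C\|R\|\|Z\| .
\]

It remains to treat $R=0$. Put $U=\Hs_PZ$, so that $\|U\|\le\|Z\|$, and $M=(I+Z^TZ)^{-1}Z^TU$. Then $A\hat Y=\hat Y\Lambda+\binom0U$ and $\hat R=\binom0U-\hat YM$. Thus $\hat Y^+=\hat Y(I-M)+\binom0U+\bigO(\|U\|^3)$, and
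\[
\Phi(0,Z)=Z+U(I-M)^{-1}+\bigO(\|U\|^3)=Z+U+\bigO(\|U\|^2\|Z\|).
\]
Every $y\in[-1,h]$ satisfies $(1+y)^2\le1+4h-y^2$, so $\|Z+U\|^2\le(1+4h)\|Z\|^2-\|U\|^2$. The remainder changes the squared norm by at most $C\|U\|^2\|Z\|^2\le\|U\|^2$. Hence $\|\Phi(0,Z)\|\le(1+2h)\|Z\|$, which proves \eqref{eq:onestep}.

Iterating \eqref{eq:onestep}, the chart expression of $F^t$ maps the ball of radius $ce^{-C\Theta}$ holomorphically into the ball of radius $c$. By Cauchy's estimate, it is $2e^{C\Theta}$-Lipschitz on the ball of half that radius. The charts are bi-Lipschitz, so the lemma holds for $K$ large enough.
\end{proof}

\subsection{The Length of the Image of a Curve}

For a compact real interval $I$ of positive length, let $\mathbb D_I$ be the concentric open complex disc of radius $2|I|$. Suppose that a holomorphic map on $\mathbb D_I$ has an image of diameter at most $\ell$. By Cauchy's estimate, its derivative is at most $\ell/|I|$ on the concentric disc of radius $|I|$. This has two consequences.
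\begin{enumerate}
\item[(i)] The image of $I$ is a curve of length at most $\ell$.
\item[(ii)] If $I$ is cut into $m\ge4$ equal intervals $I'$, then $\mathbb D_{I'}\subset\mathbb D_I$ and the image of each $\mathbb D_{I'}$ has diameter at most $4\ell/m$.
\end{enumerate}

\begin{lemma}\label{lem:poly}
Let $\varphi\colon\mathbb D_I\to\mathbb C^{d\times d}$ be holomorphic with $\|\varphi\|\le1$, and let $\nu\ge1$ be an integer. Up to finitely many points, the set $\{s\in I:\|\varphi(s)\|\le2^{-\nu}\}$ is covered by at most $8\nu^3$ intervals $I'\subset I$ such that $\mathbb D_{I'}\subset\mathbb D_I$ and $\|\varphi\|\le7\cdot2^{-\nu}$ on $\mathbb D_{I'}$.
\end{lemma}

\begin{proof}
Rescale so that $I=[-\frac14,\frac14]$ and $\mathbb D_I$ is the unit disc. The Taylor polynomial $\varphi_\nu$ of degree $\nu$ satisfies $\|\varphi-\varphi_\nu\|\le2^{-\nu}$ on $|z|\le\frac12$. So our set lies in $\{s\in I:\|\varphi_\nu(s)\|\le2^{1-\nu}\}$. As $\|\varphi_\nu(s)\|^2$ is a real polynomial of degree at most $2\nu$, the latter set is a union of at most $\nu+1$ intervals or points.

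Let $I''$ be one of these intervals. Markov's polynomial inequality, applied to real linear functionals of $\varphi_\nu$, gives $\|\varphi_\nu^{(i)}\|\le(2\nu^2/|I''|)^i\,2^{1-\nu}$ on $I''$. By Taylor expansion, $\|\varphi_\nu\|\le e\,2^{1-\nu}$ within complex distance $|I''|/(2\nu^2)$ of $I''$. This region lies in $|z|\le\frac12$, so $\|\varphi\|\le(2e+1)2^{-\nu}$ there. Now cut $I''$ into $4\nu^2$ equal parts.
\end{proof}

Put $\varrho=K^{-3}/8$. Let $\nu$ be the least integer with $7LK^{3L}2^{-\nu}\le\varrho/2$, so that $\nu=\bigO(L)$. The \emph{weight} of a trajectory in a block is the integer
\[
m=\Big\lfloor2^{\nu+1}\sum_{t\in\text{block}}r_t\Big\rfloor .
\]
Consider a curve $s\mapsto P_0(s)$ of starting points, and write $P_t(s)=F^t(P_0(s))$. We call an interval $I$ a \emph{piece at time $t$} if $P_t(\cdot)$ extends from $I$ to a holomorphic map $\mathbb D_I\to\Gr_{\mathbb C}$ whose image has diameter at most $\varrho$.

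\begin{lemma}\label{lem:block}
Consider a block of phase $j$ starting at time $t$, and a piece $I$ at time $t$. Let $\mathcal S$ be the set of $s\in I$ such that $h(P_t(s))\le2^{-j}$ and the trajectory of $s$ has weight $m$ in this block. Up to finitely many points, $\mathcal S$ is covered by pieces at time $t+L2^j$ contained in $I$. Their number is at most $K^{4Lm}$ if $m\ge1$, and at most $CL^3$ if $m=0$.
\end{lemma}

\begin{proof}
Let $m\ge1$. By monotonicity of $h$, every $s\in\mathcal S$ has $\sum_{\text{block}}(h_i+r_i)\le L+m+1\le3Lm-1$. Cut $I$ into $\lceil4K^{3Lm}\rceil\le K^{4Lm}$ equal parts. By (ii), the image at time $t$ of the disc of each part has diameter at most $\varrho K^{-3Lm}$. If a part contains some $s\in\mathcal S$, then Lemma~\ref{lem:stab} at $P_t(s)$ shows that it is a piece at time $t+L2^j$.

Now let $m=0$. We may assume that $\mathcal S$ contains a point $s_0$. Over the first $2^j$ steps of the block, its trajectory has $\sum(h_i+r_i)\le2$. By Lemma~\ref{lem:stab}, the map $\mathcal F=F^{2^j}$ is holomorphic and $K^3$-Lipschitz on the ball $\mathcal B\subset\Gr_{\mathbb C}$ of radius $8\varrho$ around $P_t(s_0)$. Define
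\[
\varphi(z)=\mathcal F(P_t(z))-P_t(z),\qquad z\in\mathbb D_I .
\]
By \eqref{eq:move}, $\|\varphi\|\le2^{-\nu}$ on $\mathcal S$. Comparing with $s_0$ gives $\|\varphi\|\le2^{-\nu}+(K^3+1)\varrho\le1$ on $\mathbb D_I$.

Let $I'$ be one of the intervals given by Lemma~\ref{lem:poly}. For $z\in\mathbb D_{I'}$, put $Q_i=\mathcal F^i(P_t(z))$. As long as these points stay in $\mathcal B$, we have $\|Q_{i+1}-Q_i\|\le7K^{3i}2^{-\nu}$. By induction and the choice of $\nu$, it follows that $\|Q_i-Q_0\|\le\varrho/2$ and $Q_i\in\mathcal B$ for all $i\le L$. Thus $\mathcal F^L\circ P_t$ is a holomorphic extension of $P_{t+L2^j}$ to $\mathbb D_{I'}$, with an image of diameter at most $2\varrho$. By (ii), cutting $I'$ into $8$ parts yields pieces. There are at most $64\nu^3$ of them in total.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Let $O$ be a Haar orthogonal matrix, and let $Z$ be independent and uniform on the unit sphere of $\mathbb R^{(d-k)\times k}$. Consider the random geodesic
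\[
P_0(s)=Oe^{s\Omega}\begin{pmatrix}I_k&0\\0&0\end{pmatrix}e^{-s\Omega}O^T,\qquad\Omega=\begin{pmatrix}0&-Z^T\\Z&0\end{pmatrix}.
\]
It is entire, with $\|P_0'(z)\|\le\sqrt2e^{2|z|}$. So a fixed interval $I_0=[-c,c]$ is a piece at time $0$.

Suppose $P_0(s)\in\mathcal G_j$. By Cauchy--Schwarz and Proposition~\ref{prop:basic}, its weights in any phase $i\le j$ satisfy
\[
\sum m\le\sum m^2\le4^{\nu+1}L2^i\sum_{t'\ge T_i}r_{t'}^2\le4^{\nu+2}Lk .
\]
Put $\bar m=4^{\nu+2}Lk(j+1)$ and $\bar N=\sum_{i\le j}N_i$. There are at most $\binom{\bar N+\bar m}{\bar m}\le2^{\bar N+\bar m}$ possible sequences of weights up to time $t$. For each sequence, apply Lemma~\ref{lem:block} block by block. Up to finitely many points, the set $\{s\in I_0:P_0(s)\in\mathcal G_j\}$ is then covered by at most
\[
\mathcal N=2^{\bar N+\bar m}(CL^3)^{\bar N}K^{4L\bar m}
\]
pieces at time $t$. By (i), for every $O$ and $Z$,
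\[
\int_{I_0}\mathbf 1_{\mathcal G_j}(P_0(s))\,\|P_t'(s)\|\,ds\le\mathcal N .
\]

Now take expectations. For fixed $s$, the matrix $Oe^{s\Omega}$ is Haar and independent of $Z$. So $P_0(s)$ is uniform, and its velocity is a uniform unit tangent vector. One coordinate of a uniform unit vector in dimension $D=k(d-k)$ has expected absolute value at least $\sqrt{2/(\pi D)}\ge1/d$. Taking this coordinate along a top singular vector of $DF^t$, we obtain
\[
|I_0|\cdot\mathbb E\big[\mathbf 1_{\mathcal G_j}(P_0)\|DF^t(P_0)\|\big]\le d\,\mathcal N .
\]
Since $\nu=\bigO(L)$, this is the claimed bound.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under \eqref{eq:norm} we have $\tau\le1/4$. Put $x=1/\tau$ and $J=\lceil\log_2x\rceil$. Let $L_0\ge32$ be an absolute constant such that $\alpha:=32C_1(\log L)/L\le1$ for all $L\ge L_0$. For such an $L$, choose
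\[
N=\frac8L\Big(\log\frac{dJ}p+C_1^LkJ+12k+L\Big),\qquad N_j=\lceil N(1+\alpha)^j\rceil .
\]
Then $\sum_{i\le j}N_i\le4N_j/\alpha$, and so $C_1\log L\sum_{i\le j}N_i\le LN_j/8$.

Fix $j<J$, and let $t=T_{j+1}-L2^j$ be the start of the last block of phase $j$. This block has length at least $16\cdot2^{j+1}$. So if $P_0\in\mathcal G_j$ and $h_t\le2^{-j-1}$, Corollaries~\ref{cor:growth} and~\ref{cor:local} give $P_0\in\mathcal G_{j+1}$. On $\mathcal G_j\setminus\mathcal G_{j+1}$ we therefore have $h_t>2^{-j-1}$. Since $t\ge(N_j-1)L2^j$, Corollary~\ref{cor:growth} gives there
\[
\|DF^t(P_0)\|\ge\exp\big((N_j-1)L/4-12k\big).
\]
By Markov's inequality and Proposition~\ref{prop:avg},
\[
\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1})\le d\exp\big(-LN_j/8+C_1^LkJ+12k+L/4\big)\le p/J .
\]
Hence $\mathbb P(\mathcal G_J)\ge1-p$. On $\mathcal G_J$, every $t\ge T_J$ has $h_t\le\tau$ and $\Delta_t\le2k\tau$. Moreover,
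\begin{equation}\label{eq:TJ}
T_J\le2x\max_{j<J}LN_j,\qquad \max_{j<J}LN_j\le16\,e^{\alpha J}\Big(\log\frac{dJ}p+C_1^LkJ+12k+L\Big).
\end{equation}
The choice $L=\max\{L_0,\lceil\sqrt{J\log J}\rceil\}$ makes both $L$ and $\alpha J$ of order at most $\sqrt{J\log J}$, which gives the first bound in $T(x)$. The choice $L=\max\{L_0,J^2\}$ makes $\alpha J=\bigO(1)$, which gives the second. Using the better of the two proves (a).

For (b), take $\tau=\delta/4$, so that $x=4\kappa$. On $\mathcal G_J$ we have $\Delta_{T_J}\le k\delta/2$. Corollary~\ref{cor:local} and Proposition~\ref{prop:basic} then give
\[
\dist(P_{T_J+i},P_*)^2\le\frac{\pi^2}4\cdot\frac{\Delta_{T_J+i}}\delta\le2k\,e^{-i\delta/16}. \qedhere
\]
\end{proof}

\section{Convergence of Quantized Gradient Descent}\label{app:step3}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Since $A\succeq0$, we have $\eta\le1/\gamma$. Let $P_i$ be the exact trajectory and $\tilde P_i$ the quantized one, both started at $P_0$. Use the phases from the proof of Theorem~\ref{thm:main}(b) with the first choice of $L$, and put $t=T_J+\lceil16\kappa\log(2k/\epsilon^2)\rceil$. We work on the event $\mathcal G_J$, where $\dist(P_t,P_*)\le\epsilon$.

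In phase $j<J$, the exact trajectory has $\sum h_i\le LN_j$. By Cauchy--Schwarz and sufficient decrease, it also has $\sum r_i\le\sqrt{4kLN_j}\le k+LN_j$. In the same way, the steps from $T_J$ to $t$ contribute $\bigO(k+\log(1/\epsilon))$. Using \eqref{eq:TJ}, and absorbing a factor $J$ into $\omega$, we get
\[
\Theta:=\sum_{i<t}(h_i+r_i)=\bigO\Big(\omega(4\kappa)\Big(k+\log\frac dp\Big)+\log\frac1\epsilon\Big).
\]

Rounding changes the scaled gradient by at most $\zeta=n\sqrt{dk}\,2^{-b}$, so $\|\tilde P_{i+1}-F(\tilde P_i)\|\le C\zeta$. Let $Z_i$ be the coordinate of $\tilde P_i$ in the chart at $P_i$. As long as the right-hand side is at most $c$, inequality \eqref{eq:onestep} gives
\[
\|Z_{i+1}\|\le\big(1+C(h_i+r_i)\big)\|Z_i\|+C\zeta .
\]
Since $Z_0=0$, induction shows that $\|Z_i\|\le Ct\zeta e^{C\Theta}$ for all $i\le t$, provided this bound is at most $c\epsilon$. By the deterministic bound on $\Theta$ above, this holds for a value of $b$ of the stated order. Then $\dist(\tilde P_t,P_t)\le\epsilon$, as required.

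Finally, $0\preceq A_i\preceq\lambda_1I$ in the original scaling, so each entry sent by a node lies in $[-1,1]$. A round therefore costs $\bigO(ndk(b+\log n))$ bits.
\end{proof}

\end{document}
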